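# The Optimal Heavy-Traffic Delay for Placing Functions with Continuous Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions that queue for nodes with hard capacities, and whose requirements in $K$ resources follow an unknown, possibly continuous distribution. We determine the worst-case order of the optimal mean response time under preemptive scheduling. At load $1-\varepsilon$ it is $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ for one resource and $\Theta(\varepsilon^{-K})$ for $K\ge2$ resources. The upper bound holds whenever requirements are bounded away from zero and, for $K\ge2$, have a bounded density. It is attained by an algorithm that knows neither the distribution nor the load. The lower bound holds for every policy, already for a uniform distribution on a cube.

## I. Introduction

A computing platform runs functions that each hold some memory, CPU and other resources while they execute. Functions that do not fit must wait. A scheduler has two goals: to sustain as much traffic as possible, and to keep waiting times short. With a fixed finite list of requirements, MaxWeight scheduling sustains every load $1-\varepsilon<1$ [4], and the usual drift argument bounds its mean delay by $O(1/\varepsilon)$.

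In measured workloads, requirements almost never repeat. This led Psychas and Ghaderi [2] and Yao, Kowalik and Grosof [3] to model them by a continuous distribution. Their theorems concern the first goal. The second is harder: near capacity, almost every running set of functions must fit tightly, and tight fits exist only when many functions are waiting. To our knowledge, the optimal order of the delay was unknown for every number of resources.

*Our Contribution.* We determine this order for every $K$, with no logarithmic gap. In particular, the $1/\varepsilon$ law fails even for one resource.

We adapt the placement setting and notation that Huang et al. [1] use for cost minimization under average constraints. They compute a static policy from a linear program in which resource consumption is replaced by an upper estimate. A fallback action keeps the program feasible, and the program is solved only on a geometric schedule. Our algorithm, for a queue with hard constraints, has a similar outline, with an overestimate that comes from rounding. The main step is to use the overestimate as a control: choosing how far to round up each function cancels random deviations from the static policy.

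Section II discusses earlier work and Section III states the model. Section IV gives the algorithms, Section V proves both bounds, and Section VI concludes.

## II. Related Work

[2] considers one resource, nonpreemptive service and an unknown distribution. It characterizes the maximum throughput and gives simple policies achieving $1/2$ and $2/3$ of it. [3] is the closest work. It considers several resources with a Lipschitz density, and proves that MaxWeight on a grid is stable when the grid is chosen from the load and the distribution. Response times are compared by simulation. Under our assumptions, the usual quadratic drift argument on a grid of mesh of order $\varepsilon$ gives only $O(\varepsilon^{-K-1})$.

In online bin packing, items never leave. [5] derives a lower bound on waste from planar matching, and [6] attains it for uniform sizes by letting each item join one of two adjacent buckets. [7] treats general distributions with a larger logarithmic factor. [8] re-solves an empirical packing at geometric times when the horizon is known. [9] and [10] study dynamic spatial matching, and [9] uses hierarchies of cells.

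We borrow several ideas. The adjacent buckets come from [6], and lower bounds through matching in space and time from [5], [9]. Correcting multiscale discrepancies according to their signs appears in [11], [12]. Our rule for one resource is a Riesz-product construction on Alpert's basis [13]. Unlike these packing and matching models, our system also has random completions, at places that the policy itself determines.

## III. Model and objectives

### A. Model

There are $N$ nodes, and node $i$ has capacity $\beta_{i,k}$ in resource $k\in[K]$. Functions arrive at the times $t_1<t_2<\dots$ of a Poisson process of rate $\lambda$. Function $i$ has a requirement $A_i\in[0,1]^K$ with law $F$, and an exponential duration $D_i$ of mean one. All these variables are independent. We assume $\beta_{1,k}\ge1$ for all $k$, so any function can run alone.

A set of functions *fits* if it can be divided among the nodes without exceeding any capacity. At each time a policy runs a set that fits. It may suspend a function and resume it on any node. It sees requirements on arrival, but learns durations only through completions. It may be randomized and use the whole past. With one node of unit capacities, this is the preemptive model of [3].

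### B. Assumptions

1. We have $\|A_i\|_\infty\ge a_0$ for some $a_0>0$. Hence at most $r=\lfloor\sum_{i,k}\beta_{i,k}/a_0\rfloor$ functions run at once.
2. If $K\ge2$, then $F$ has a density bounded by some $\Lambda$.

A minimum size is also assumed in Theorems 2 and 3 of [2]. The second assumption is weaker than the Lipschitz condition of [3]. Our algorithm is not given $\lambda$, $F$, $a_0$ or $\Lambda$.

### C. Optimal static policy

Consider finitely many classes $j$, with requirements $b_j$ and masses $\nu_j$. We view $\nu$ as a measure on requirements. A *configuration* $c$ is a nonempty multiset of classes that fits. It has $c_j$ members of class $j$ and $|c|$ members in all.

Running $c$ until its first completion takes mean time $1/|c|$, and removes a function of class $j$ with probability $c_j/|c|$. If $p_c$ is the number of such runs, the least time needed to serve $\nu$ is

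$$\gamma(\nu)=\min_{p\ge0}\sum_c\frac{p_c}{|c|}\quad\text{s.t.}\quad\sum_cp_c\frac{c_j}{|c|}=\nu_j\quad\forall j.\tag{1}$$

Singletons are a fallback that makes (1) feasible, like the fictitious node of [1]. The function $\gamma$ is convex, positively homogeneous and monotone. By the subadditive ergodic theorem, the constant

$$\gamma^\star=\lim_{m\to\infty}\frac1m\gamma\Big(\sum_{i\le m}\delta_{A_i}\Big)\in[1/r,1]$$

exists almost surely and in mean. The *load* is $\rho=\lambda\gamma^\star$, and we write $\varepsilon=1-\rho$.

### D. Delay minimization

Let $R_i$ be the time from the arrival of function $i$ to its completion. The objective is the mean response time

$$\bar R=\limsup_{m\to\infty}\frac1m\sum_{i\le m}R_i.$$

## IV. Proposed algorithms

### A. Base algorithm

The base algorithm has a scale $M=2^L$ with $L\ge2$. Set

$$(T,G)=(ML,\,ML)\ \text{ if }K=1,\qquad (T,G)=(\lceil M^{1/K}\rceil,\,M)\ \text{ if }K\ge2,$$

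and $n=MT$. Then $M\le G\le n\le G^2$ and $GM^{1/K}\le n\le2GM^{1/K}$. An epoch will serve about $n$ functions while holding about $G$ of them.

Arrivals wait in an *entry queue* and later move to a *pool*. Each function has a *key*, defined in Section IV-B.

> **Planning (once).**
>
> (a) Run the next $n^5$ functions one at a time. Sort their keys, and cut the key range at every $(n^5/M)$-th key into *cells* $1,\dots,M$.
>
> (b) Form the classes of Section IV-B and compute a basic optimal solution $p$ of (1). Replace each $c$ with $p_c>0$ by $\lceil p_c\rceil$ copies that share $p_c$ equally. Let $\hat r$ be the largest size of these configurations.
>
> **Epoch (repeated).** Start with an empty pool and credits $y_c=0$. For each round $t\in[T]$:
>
> 1. Draw a Poisson number of mean $M$. Wait until the entry queue holds that many functions, and move that many to the pool, oldest first.
> 2. Label each of them with a class $j$ such that $b_j$ dominates its requirement.
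> 3. Add $p_c$ to $y_c$ for every $c$.
> 4. For each $c$ in turn, make $3\hat r+1$ attempts. An attempt succeeds if $y_c\ge1$ and the pool holds $c_j$ functions of each class $j$. In that case, run such a set until one function completes, and subtract $1$ from $y_c$.
>
> At the end of round $T$, run the functions left in the pool one at a time.
>
> *Figure 1: Base algorithm.*

We call the result of planning the *plan*. There will be at most $2M$ classes, with $\sum_j\nu_j=M$. So the plan has at most $3M$ configurations, with $p_c\le1$ and $\sum_cp_c=M$. Each $b_j$ dominates a sampled requirement, so $\hat r\le r$.

Let $Q_j$ be the number of functions of class $j$ in the pool. The *imbalance* of class $j$ is

$$z_j=Q_j-\sum_cy_c\,c_j/|c|.$$

An argument $t$ refers to the value just after Step 4 of round $t$.

Each position in each configuration is a *service port* of the class that occupies it. For a port $e$ of $c$, define the *noise* $\xi_{t,e}$ as the sum, over the successful attempts of $c$ in round $t$, of

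$$1/|c|-\mathbb 1\{\text{the function in position }e\text{ completes}\}.$$

If $m_j(t)$ functions receive label $j$ in round $t$, then

$$z_j(t)-z_j(t-1)=m_j(t)-\nu_j+\sum_{e\text{ service port of }j}\xi_{t,e}.\tag{2}$$

The labels are chosen to keep $z$ small.

### B. Classes and labels

**Several resources.** The Hilbert curve [15] maps $[0,1]$ onto $[0,1]^K$, preserves measure, and is one-to-one outside a null set. An interval of length $l$ has an image of diameter at most $C_Kl^{1/K}$. The key of a function is the first position at which the curve visits its requirement.

A *block* of height $k\in\{0,\dots,L\}$ is a dyadic group of $2^k$ consecutive cells. We identify it with the set of requirements whose keys it contains. Every block $I$ is a class, and $b_I$ is the coordinatewise supremum of $I$. Put

$$\theta_{-1}=1,\qquad\theta_k=2^{-1-3k/4}\ \ (0\le k<L),\qquad\theta_L=0,\qquad\nu_I=2^k(\theta_{k-1}-\theta_k).$$

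Let $Z_I=\sum_{I'\subseteq I}z_{I'}$. In round $t$, a block $I$ of height $k$ has the threshold

$$\theta_k\big(1+\tfrac15\operatorname{sgn}Z_I(t-1)\big),\qquad\text{with }\operatorname{sgn}0=0.$$

Each function draws a uniform number in $[0,1]$. Its label is the smallest block containing it whose threshold is at most that number. Thresholds decrease with height, because $2^{-3/4}\cdot\frac65<\frac45$.

**One resource.** The key is the requirement, with ties broken by independent uniform numbers. The classes are $1,\dots,M+1$. For $j<M$, let $b_j$ be the requirement at the upper cut of cell $j$, and let $b_M=b_{M+1}=1$. Put $\nu_1=\nu_{M+1}=1/2$ and $\nu_j=1$ otherwise. A function of cell $j$ will receive label $j$ or $j+1$.

Give each class one *arrival port* besides its service ports. Add ports with zero noise to the last class until the number of ports is a power of two, $P=2^\ell$. Sort the ports by class and assign them consecutive intervals of length $1/P$ in $[0,1]$. Class $j$ then owns an interval $[x_{j-1},x_j]$.

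Consider the functions on $[0,1]$ that are affine on each half and orthogonal to all affine functions. They form a two-dimensional space. Let $\psi^1,\psi^2$ be an orthonormal basis of it, and let $\Psi^m(x)=\int_0^x\psi^m$. Then

$$|\psi^m|\le3,\qquad|\Psi^m|\le\tfrac12,\qquad\Psi^m(0)=\Psi^m(1)=\int_0^1\Psi^m=0.$$

For a dyadic interval $J$, let $\psi^m_J$ and $\Psi^m_J$ be these functions moved to $J$ by an affine change of variable, and set to zero outside $J$. Thus $(\Psi^m_J)'=\psi^m_J/|J|$.

The algorithm maintains a function $\zeta_t$ on $[0,1]$, with $\zeta_0=0$ and coefficients $Z_J^m(t)=\int\zeta_t\psi^m_J$. Let $\sigma=1/(4\sqrt\ell)$. In round $t$, start from $u^{(0)}=1/2$ and compute, for $k=0,\dots,\ell-1$,

$$u^{(k+1)}=u^{(k)}+\sigma\sum_{|J|=2^{-k}}a_J\sum_{m=1}^2\operatorname{sgn}\big(Z^m_J(t-1)\big)\Psi^m_J,\qquad a_J=\min_J\min\big(u^{(k)},1-u^{(k)}\big).\tag{3}$$

The increment on $J$ has absolute value at most $\sigma a_J$. So $u_t=u^{(\ell)}$ takes values in $(0,1)$, and it equals $1/2$ at both endpoints.

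A function of cell $j$ receives label $j+1$ with probability $u_t(x_j)$, and label $j$ otherwise. The noise of the arrival port of class $j$ is $m_j(t)-\nu_j-u_t(x_{j-1})+u_t(x_j)$. After Step 4, set

$$\zeta_t=\zeta_{t-1}-u_t'+P\sum_e\xi_{t,e}\mathbb 1_e,\tag{4}$$

where $\mathbb 1_e$ is the indicator of the interval of port $e$. By (2), $z_j(t)=\int_{x_{j-1}}^{x_j}\zeta_t$.

### C. Adaptive algorithm

Within an epoch, let $B(t)$ be the time spent running functions in rounds $1,\dots,t$, with the final emptying counted in round $T$. Let $\tau(t)$ be the sum of the gaps $t_i-t_{i-1}$ over the functions admitted in those rounds. The *overrun* of the epoch is $O=B(T)-\tau(T)$.

The adaptive algorithm starts with $M=4$. After each epoch, it sums $O+G$ over all epochs run with the current plan. If the sum is positive, it doubles $M$ and plans again.

## V. Algorithm Analysis

### A. Theoretical Performance Guarantees

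Define $\varphi_1(\varepsilon)=\varepsilon^{-1}\ln(e/\varepsilon)$, and $\varphi_K(\varepsilon)=\varepsilon^{-K}$ for $K\ge2$.

**Theorem 1.** *Let $0<\rho_0\le\rho<1$. Under the assumptions of Section III-B, the adaptive algorithm satisfies*

$$\mathbb E\bar R\le C\varphi_K(\varepsilon),$$

*where $C$ depends only on $K$, $r$, $\rho_0$ and, if $K\ge2$, on $\Lambda$. The expected number of linear programs it ever solves is at most $C\ln(e/\varepsilon)$.*

**Theorem 2.** *(a) If $\rho>1$, then $\bar R=\infty$ almost surely under every policy.*

*(b) Let all capacities equal $1$. Let $F$ have a bounded density $f$ that vanishes outside $(1/3,2/3)^K$, satisfies $f(a)=f(\mathbf 1-a)$, and is bounded away from zero on some cube. There are $\kappa,\varepsilon_0>0$, depending only on $F$ and $N$, such that for $0<\varepsilon\le\varepsilon_0$ every policy satisfies*

$$\bar R\ge\kappa\,\varphi_K(\varepsilon)\quad\text{almost surely.}$$

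Part (a) confirms that $\rho=1$ is the capacity of the system. Part (b) covers the uniform law on $[0.4,0.6]^K$, as well as smooth densities, and applies to policies that know $F$ and $\lambda$. So the order in Theorem 1 cannot be improved for any $K$ or $N$.

### B. Proof of Theorem 1

The constants $C$ and $\kappa>0$ may change from line to line and depend only on the parameters listed in the theorem. We first bound the capacity lost by rounding up, then the size of the pool, and finally the response time.

Let $\pi_j$ be the true probability of cell $j$. Call the plan *good* if $|\pi_j-1/M|\le n^{-2}$ for all $j$. The empirical distribution function of $m$ samples has uniform error above $x$ with probability at most $2e^{-2mx^2}$ [16]. Since $n\ge8$,

$$\mathbb P(\text{the plan is not good})\le2e^{-n/2}\le1/16.\tag{5}$$

**Lemma 1.** *For a good plan, $T\gamma(\nu)\le n\gamma^\star+CG$.*

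*Proof.* An *up-set* is a Borel set $U\subseteq\mathbb R^K$ closed under increasing coordinates. Let $\Delta=\sup_U(\nu(U)/M-F(U))$.

The support of $\nu$ generates finitely many up-sets. By the law of large numbers and max-flow min-cut, all but mass $\Delta+o(1)$ of $\nu/M$ can be matched to dominating points of the empirical law of $A_1,\dots,A_m$, as $m\to\infty$. Serve the matched mass in the positions of those points, and serve the rest by singletons. This gives $\gamma(\nu)/M\le\gamma^\star+\Delta$. It remains to show that $\Delta\le CM^{-1/K}$.

For $K=1$, let $j$ be the first class with $b_j\in U$. Then $\nu(U)\le M-j+3/2$, and all cells after $j$ lie in $U$. Hence $\Delta\le2/M$.

For $K\ge2$, call a block $I$ *cut* if $b_I\in U$ but $I\not\subseteq U$. Fix a height $k$. Cut blocks of volume in $(l/2,l]$ lie in

$$\{a\in[0,1]^K:\ a+\delta\mathbf 1\in U,\ a-\delta\mathbf 1\notin U\},\qquad\delta=C_Kl^{1/K}.$$

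This set meets each line $s\mapsto a+s\mathbf 1$ in a parameter interval of length at most $2\delta$. Such lines starting from the $K$ lower faces cover the cube, so its volume is at most $2K\delta$. There are therefore at most $Cl^{1/K-1}$ of these blocks.

Every block of height $k$ has volume at least $2^{k-1}/(\Lambda M)$. Summing over dyadic $l$ gives at most $C(M/2^k)^{1-1/K}$ cut blocks. The blocks contained in $U$ number at most $(M/2^k)(F(U)+Mn^{-2})$. The weights $\theta_{k-1}-\theta_k$ sum to one, so

$$\Delta\le Mn^{-2}+C\sum_k2^{-3k/4}(2^k/M)^{1/K}\le CM^{-1/K}.\qquad\square$$

For $K\ge2$ we define arrival ports separately for each height $k$. There is one for each cell. Its noise is the number of functions of that cell given a label of height at most $k$ in the round, minus the conditional probability that a function of that cell receives such a label.

The next lemma replaces the noise, which depends on the decisions, by independent variables. Let $X_{t,e}$ be i.i.d., each equal to $2r$ times the difference of two independent Poisson variables of mean $3r+1$.

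**Lemma 2.** *Fix a good plan and, if $K\ge2$, a height. Then $\xi=\xi^0+\xi^1$, where $\sum_{t,e}|\xi^1_{t,e}|\le1$ and $\mathbb E\Phi(\xi^0)\le\mathbb E\Phi(X)$ for every nonnegative convex $\Phi$.*

*Proof.* Let $\xi^1$ be the conditional mean of the arrival noise, and zero at the other ports. Its total absolute value is at most $T\sum_j|M\pi_j-1|\le1$.

Given the past, the arrival entries of $\xi^0$ in a round are independent centered Poisson variables with parameters at most $3$. Adding independent centered variables and multiplying by $2r$ turns them into entries of $X$. By Jensen's inequality, neither operation decreases a convex expectation.

Given the past, one attempt contributes a centered vector $\eta\in[-1,1]^m$ with $m\le r$, because the completing position is uniform. Let $s$ be a vector of independent random signs. For convex $\Phi$ and unit vectors $\mathbf e_i$,

$$\mathbb E\Phi(\eta)\le\frac1m\sum_i\mathbb E\Phi(m\eta_i\mathbf e_i)\le\frac1m\sum_i\mathbb E\Phi(rs_i\mathbf e_i)\le\mathbb E\Phi(rs).$$

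A difference of two independent Poisson variables of mean one is symmetric, with mean absolute value at least $1/2$. By Jensen's inequality, each $s_i$ may be replaced by twice such a difference.

Make these replacements from the last contribution of the epoch back to the first. Integrating out the variables already inserted preserves convexity. A service port has at most $3r+1$ attempts per round, so adding further independent centered variables yields $X$. $\square$

Take $v$ ports with fixed weights in $[-3,3]$, and let $S(s,t)$ be the weighted sum of their centered noise over rounds $s+1,\dots,t$. Put

$$\Omega_\alpha(t)=\max_{0\le s\le t}\big[|S(s,t)|-\alpha(t-s)\big].$$

When the noise is $X$, we have

$$\Big\|\max_{t_0\le s\le t\le t_0+w}|S(s,t)|\Big\|_q\le C_q\sqrt{vw}\qquad(q\ge2),\tag{6}$$

$$\mathbb P(\Omega_\alpha(t)>x)\le2e^{-\kappa\alpha x/v}\qquad(0<\alpha\le v).\tag{7}$$

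Bound (6) follows from the Doob and Marcinkiewicz–Zygmund inequalities. Bound (7) is the exponential supermartingale bound for the time-reversed walk, using $\mathbb Ee^{\vartheta X_{t,e}}\le e^{C\vartheta^2}$ for $|\vartheta|\le3$.

We also need a deterministic fact. Suppose $Z(0)=0$ and $Z(t)=Z(t-1)-\alpha_t\operatorname{sgn}Z(t-1)+\eta_t$, with $0\le\alpha_t\le\bar\alpha$. Then

$$|Z(t)|\le2\bar\alpha+\max_{0\le s\le t}\Big[\Big|\sum_{s<i\le t}\eta_i\Big|-\sum_{s<i\le t}\alpha_i\Big].\tag{8}$$

Indeed, if $Z(t)>0$, sum the recursion from the last $s$ with $Z(s)\le0$. The other case is symmetric.

Define $z_j^*(t)=\max_{0\le s\le t}[|z_j(s)|-3(t-s)]$.

**Lemma 3.** *Both $\sum_cy_c(t)$ and $\sum_jQ_j(t)$ are at most $C(M+\sum_jz_j^*(t))$.*

*Proof.* A configuration whose attempts all succeed in a round loses at least $3\hat r$ credit in that round. For each $c$, consider the last round up to $t$ in which an attempt failed. There is one, since an attempt fails in round 1. If the failure was for lack of credit, then $y_c(t)<1$. Otherwise, assign $c$ to one of its classes that was short.

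Fix a class $j$ with assigned configurations, and let $s$ be the latest of their last failures. The pool only shrinks during Step 4, so $Q_j(s)<\hat r$. At round $s$ their total credit is therefore at most

$$\hat r\sum_cy_c(s)\frac{c_j}{|c|}=\hat r\big(Q_j(s)-z_j(s)\big)\le\hat r^2+\hat r|z_j(s)|.$$

It falls by at least $3\hat r$ in each later round, so at round $t$ it is at most $\hat r^2+\hat rz_j^*(t)$. Sum over $j$, and use $\sum_jQ_j=\sum_jz_j+\sum_cy_c$. $\square$

For one resource, the control in (3) weakens where $u^{(k)}$ approaches $0$ or $1$. The next lemma shows that this happens on few intervals, whatever the signs.

**Lemma 4.** *For every choice of signs in (3) and every $k<\ell$,*

$$2^{-k}\sum_{|J|=2^{-k}}a_J^{-8}\le C.$$

*Proof.* On $J$, the increment $\delta=u^{(k+1)}-u^{(k)}$ satisfies

$$|\delta|\le\sigma a_J,\qquad|\delta'|\le6\sigma a_J/|J|,\qquad\int_J\delta=0.$$

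Since $\sigma\le1/4$, the ancestor $J'$ that is $i$ levels above $J$ has $a_{J'}\le(4/3)^ia_J$. So the oscillation of $u^{(k)}$ on $J$ is at most $6\sigma a_J\sum_{i\ge1}(2/3)^i=12\sigma a_J$. In particular, $\min(u^{(k)},1-u^{(k)})\le4a_J$ on $J$.

Let $h(u)=u^{-8}+(1-u)^{-8}$. The last bound gives

$$|J|a_J^{-8}\le4^8\int_Jh(u^{(k)}).\tag{9}$$

On $[\frac34a_J,1-\frac34a_J]$ we have $h''\le Ca_J^{-10}$. So $h'(u^{(k)})$ oscillates by at most $C\sigma a_J^{-9}$ on $J$. As $\delta$ has mean zero, Taylor's formula gives

$$\int_J\big(h(u^{(k+1)})-h(u^{(k)})\big)\le\int_Jh'(u^{(k)})\,\delta+C\sigma^2|J|a_J^{-8}\le C\sigma^2|J|a_J^{-8}.$$

With (9), this yields $\int_0^1h(u^{(k+1)})\le(1+C\sigma^2)\int_0^1h(u^{(k)})$. Since $\ell\sigma^2=1/16$, all these integrals are bounded by a constant. Apply (9) once more. $\square$

**Lemma 5.** *For a good plan, $\big\|\max_{t\le T}\sum_jz_j^*(t)\big\|_2\le CG$.*

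*Proof for $K\ge2$.* Let $I$ have height $k<L$. We have $\sum_{I'\subseteq I}\nu_{I'}=2^k(1-\theta_k)$. By (2) and the labelling rule, $Z_I$ follows the recursion of (8) with

$$\alpha_t=\alpha=2^k\theta_k/5=2^{k/4}/10.$$

Its noise comes from the cells of $I$ and the service ports of the classes $I'\subseteq I$. Let $v_I\ge2^k$ be the number of these ports. Blocks of the same height use disjoint ports, at most $CM$ in all. By (8),

$$\max_{s\le t}\big[|Z_I(s)|-(t-s)\big]\le2\alpha+1+\Theta_I(t),$$

where

$$\Theta_I(t)=\max_{s'\le s\le t}\big[|S_I(s',s)|-\alpha(s-s')-(t-s)\big].$$

The square of $\max_t\sum_I\Theta_I(t)$, with the sum over blocks of height $k$, is convex in the noise. By Lemma 2 we may take the noise to be $X$. The $\Theta_I$ are then independent.

To bound the mean, let $w=\lceil v_I/\alpha^2\rceil\le2v_I/\alpha^2$. For $s'\le s\le t'<s+w$, write $S_I(s',s)=S_I(s',t')-S_I(s,t')$. This gives

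$$|S_I(s',s)|-\alpha(s-s')\le2\Omega_\alpha(t')+2\alpha w.$$

Hence

$$\Theta_I(t)\le4v_I/\alpha+\max_{0\le i\le t/w}\big[2\Omega_\alpha(t-iw)-iw\big].$$

By (7) and a union bound, the last maximum exceeds $x$ with probability at most $C(1+\alpha)e^{-\kappa\alpha x/v_I}$. Therefore $\mathbb E\Theta_I(t)\le Cv_I(k+1)2^{-k/4}$.

By (6), $\|\Theta_I(t)\|_4\le C\sqrt{v_IT}$. By independence, the centered sum over $I$ has fourth norm at most $C\sqrt{MT}$. Taking the maximum over $t$ multiplies this by at most $T^{1/4}$. As $T\le2\sqrt M$,

$$\Big\|\max_t\sum_I\Theta_I(t)\Big\|_2\le CM(k+1)2^{-k/4}+CM^{7/8}.$$

The sum of these bounds over $k<L$ is at most $CM$. So is the sum of $2\alpha+1$ over all blocks. For the block of height $L$, $Z_I$ is pure noise, and (6) gives $\|\max_t|Z_I(t)|\|_2\le C\sqrt{MT}\le CM$.

Finally, $z_I$ equals $Z_I$ minus the values of $Z$ at its two children, if any. So $z_I^*$ is at most a sum of three of the maxima just bounded, and each block is used at most twice. $\square$

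*Proof for $K=1$.* Here $M\le P\le CM$ and $L\le\ell\le CL$. Let $v_j$ be the number of ports of class $j$. Apart from noise, $z_j$ changes by at most $1$ per round. Thus

$$z_j^*(t)\le|z_j(t)|+1+\Omega_1(t),$$

with $\Omega_1$ taken over those ports. Lemma 2, (7) and a union bound give $\|\max_t\Omega_1(t)\|_2\le Cv_j\ln(2T)$. The sum over $j$ is at most $CML$. Since $\sum_j|z_j(t)|\le(\int\zeta_t^2)^{1/2}$, it remains to prove

$$\mathbb E\max_t\int\zeta_t^2\le CP^2\ell^2.\tag{10}$$

The function $\zeta_t$ is affine on each port interval. So $\int\zeta_t^2$ is the squared norm of its projection on the affine functions, plus $\sum_{J,m}Z_J^m(t)^2/|J|$ over $|J|>2^{-\ell}$. Each $u_t'$ is orthogonal to the affine functions. By Lemma 2 and (6), the projection contributes at most $CPT\le CP^2\ell$ to (10).

Fix $k<\ell$ and $m$, and consider the intervals with $|J|=2^{-k}$. By (3) and (4), $Z_J^m$ follows the recursion of (8) with $\alpha_t=\sigma a_J(t)$. Its noise comes from the $v=P2^{-k}$ ports in $J$, with weights in $[-3,3]$. Put $w=v/\sigma^2$ and $\mu=\sqrt{vw}=\sigma w$. For $i\ge0$ define

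$$Y_{J,i}(t)=2^{-i/2}\mu^{-1}\max\{|S_J(s,t)|:\ 0\le t-s\le2^iw\}.$$

For $i\ge1$, let $V_{J,i}(t)$ be the average of $1/a_J$ over the last $2^{i-1}w$ rounds, or $0$ if there are fewer rounds.

Consider a maximizing $s$ in $\max_s[|S_J(s,t)|-\sigma\sum_{s<t'\le t}a_J(t')]$. This maximum is nonnegative. If $t-s\le w$, it is at most $\mu Y_{J,0}$. Otherwise $2^{i-1}w<t-s\le2^iw$ for some $i\ge1$, and the inequality between arithmetic and harmonic means gives

$$2^{i/2}\mu Y_{J,i}\ge|S_J(s,t)|\ge\sigma\sum_{s<t'\le t}a_J(t')\ge2^{i-1}\mu/V_{J,i}.$$

In this case $2^{1-i/2}Y_{J,i}V_{J,i}\ge1$, so the square of the maximum is at most

$$2^i\mu^2Y_{J,i}^2\big(2^{1-i/2}Y_{J,i}V_{J,i}\big)^4\le8\cdot2^{-i}\mu^2\big(Y_{J,i}^{12}+V_{J,i}^8\big).$$

The terms $2\bar\alpha$ and $\xi^1$ add only a constant in (8). Consequently

$$Z_J^m(t)^2\le C\mu^2\Big(1+\sum_{i\ge0}2^{-i}Y_{J,i}(t)^{12}+\sum_{i\ge1}2^{-i}V_{J,i}(t)^8\Big).\tag{11}$$

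By Jensen's inequality and Lemma 4, $2^{-k}\sum_JV_{J,i}(t)^8\le C$ always.

The quantity $\max_t2^{-k}\sum_JY_{J,i}(t)^{12}$ is convex in the noise, so we may take the noise to be $X$. Since $T/w\le2^k$, the rounds split into at most $2^k$ stretches of length at most $w$. For a fixed stretch, the maxima of $Y_{J,i}^{12}$ over that stretch are independent across $J$. By (6), their means and variances are at most $C$. Their average over $J$ thus has mean at most $C$ and variance at most $C2^{-k}$. Taking the maximum over stretches,

$$\mathbb E\max_t2^{-k}\sum_JY_{J,i}(t)^{12}\le C+\sqrt{2^k\cdot C2^{-k}}\le C.$$

Now (11) gives $\mathbb E\max_t\sum_JZ_J^m(t)^2/|J|\le C4^k\mu^2\le CP^2\ell$. Summing over $k$ and $m$ proves (10). $\square$

We turn to response times. Given the plan, the epochs are i.i.d., because each uses new requirements, durations, arrival gaps and random choices. Let $H$ be the largest pool size in an epoch, and set

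$$\Xi=G+H+\max_t|B(t)-\gamma(\nu)t|+\max_t|\tau(t)-Mt/\lambda|.$$

For a good plan, Lemmas 3 and 5 bound $\max_t\sum_jQ_j(t)$ and $\max_t\sum_cy_c(t)$ by $CG$ in second norm. The largest admission has second norm at most $M+\sqrt n$. So $\|H\|_2\le CG$.

Configuration $c$ succeeds $p_ct-y_c(t)$ times in the first $t$ rounds. Hence $B(t)-\gamma(\nu)t$ is the sum of three terms:

- the term $-\sum_cy_c(t)/|c|$;
- a martingale of variance at most $n$;
- for $t=T$, the final emptying, which is a sum of at most $H$ fresh exponential times.

Also, $\tau(t)-Mt/\lambda$ is a martingale of variance at most $2n/\lambda^2$, and $\rho_0\le\lambda\le r$. Therefore $\mathbb E[\Xi^2\mid\text{plan}]\le CG^2$ for a good plan. For any plan it is at most $Cn^2$, since credits total at most $n$ and the epoch admits a Poisson number of functions with mean $n$. With (5),

$$\mathbb E\,\Xi^2\le CG^2.\tag{12}$$

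**Lemma 6.** *Let $\chi=\mathbb E[\Xi^2\mid\text{plan}]/G$. Almost surely, if the plan is kept forever, then $\bar R\le C\chi$.*

*Proof.* Condition on the plan. Since $\Xi\ge G$, we have $G\le\|\Xi\|_2\le\chi$. If $\mathbb EO>-G$, the law of large numbers shows that the plan is abandoned. So assume $\mathbb EO\le-G$. From $|O-T(\gamma(\nu)-M/\lambda)|\le\Xi$ we get

$$T(\gamma(\nu)-M/\lambda)\le\chi,\qquad\operatorname{Var}O\le\chi G.$$

Define the *lag* $W(t)$ as the time at which round $t$ ends, minus the arrival time of the last function admitted. Then

$$W(t)=\big(W(t-1)-\tau(t)+\tau(t-1)\big)_++B(t)-B(t-1).$$

Unrolling this, $W(t)$ is the largest of $W(0)+B(t)-\tau(t)$ and the numbers $B(t)-B(s-1)-\tau(t)+\tau(s)$ for $1\le s\le t$. As $\gamma(\nu)\le G$, these numbers and $B(t)-\tau(t)$ are all at most $\chi+2\Xi$. So the lag $W_i$ at the end of epoch $i$ satisfies

$$W_i\le\max(W_{i-1}+O_i,\ \chi+2\Xi_i).$$

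Extend the epochs to a two-sided i.i.d. sequence. Since $\mathbb EO<0$, for all large $i$,

$$W_i\le W_i^*:=\chi+\sup_{m\ge0}\Big[2\Xi_{i-m}+\sum_{i-m<i'\le i}O_{i'}\Big].$$

Kingman's inequality [17] bounds the expected supremum of a random walk with step mean $-x<0$ by the step variance divided by $2x$. Applying it to the steps $O+G/2$ gives

$$\mathbb EW_i^*\le\chi+\sum_{m\ge0}\mathbb E(2\Xi-mG/2)_++\frac{\operatorname{Var}O}{G}\le C\chi.$$

A function admitted in round $t$ of epoch $i$ has waited at most

$$W(t)+\tau(t)-\tau(t-1)\le W_{i-1}+\chi+C\Xi_i.$$

The epoch lasts at most $B(T)+\tau(T)\le Cn+\Xi_i$, and its pool holds at most $\Xi_i$ functions. If it admits $n_i$ functions, then for large $i$ their total response time is at most

$$n_i(W^*_{i-1}+\chi+C\Xi_i)+\Xi_i(Cn+\Xi_i).$$

Here $n_i$ is Poisson with mean $n$ and independent of $W^*_{i-1}$. By Cauchy–Schwarz, this stationary ergodic sequence has mean at most $Cn\chi$. The ergodic theorem completes the proof. $\square$

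It remains to bound the final scale. For a good plan, Lemma 1 gives

$$\mathbb EO+G\le n(\gamma^\star-1/\lambda)+CG\le G\big(C-\varepsilon M^{1/K}/r\big),\qquad\operatorname{Var}O\le CG^2.$$

Let $M^*$ be the first scale with $\varepsilon M^{1/K}\ge C_1$, for a large constant $C_1$. Sample means form a reverse martingale. By Doob's inequality, a good plan of scale $M\ge M^*$ is ever abandoned with probability at most

$$\frac{\operatorname{Var}O}{(\mathbb EO+G)^2}\le\frac1{16}.$$

With (5), each scale $M\ge M^*$, once reached, is left with probability at most $1/8$. So some plan is kept forever, and the expected number of plans is at most $\log_2M^*+C$.

Write $G_M$ for the value of $G$ at scale $M$. Doubling $M$ multiplies $G_M$ by a factor between $2$ and $3$. Each plan uses a new sample. Lemma 6 and (12) therefore give

$$\mathbb E\bar R\le C\sum_M\mathbb P(\text{scale }M\text{ is reached})\,G_M\le CG_{M^*}\le C\varphi_K(\varepsilon).\qquad\blacksquare$$

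### C. Proof of Theorem 2

We work on the event $\bar R<\infty$. A function present at time $t$ either arrived after $t-\sqrt t$ or has $R_i\ge\sqrt t$. Almost surely there are $O(\sqrt t)$ such functions, each of duration $O(\ln t)$. So the unfinished work at time $t$ is $o(t)$.

**Part (a).** The schedule up to time $t$, completed by singletons, shows that

$$\gamma\Big(\sum_{t_i\le t}D_i\delta_{A_i}\Big)\le t+o(t).$$

By the subadditive ergodic theorem, $m^{-1}\gamma(\sum_{i\le m}D_i\delta_{A_i})$ converges to a constant. By Jensen's inequality in the durations, this constant is at least $\gamma^\star$. Hence $\lambda\gamma^\star\le1$.

**Part (b).** Constants now depend on $F$ and $N$.

A node holds at most two functions, so $\gamma^\star\ge1/(2N)$. For the converse, round requirements up to a grid of mesh $\delta$, with $1/\delta$ an integer, and pair each grid point $x$ with $\mathbf 1-x$. By symmetry, the unpaired mass is at most $\|f-f(\cdot+\delta\mathbf 1)\|_1$, which tends to zero. So $\gamma^\star=1/(2N)$ and $\lambda=2N(1-\varepsilon)$.

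Each coordinate of a requirement has mean $1/2$. The unused capacity, summed over nodes and resources and integrated over $[0,t]$, is therefore $NK\varepsilon t+o(t)$.

Fix $w>0$. Let $\phi(a,s)$ be any function, possibly random, that is bounded by $C$, is $C$-Lipschitz in $a$ and $(C/w)$-Lipschitz in $s$, and satisfies $\phi(\mathbf 1-a,s)=-\phi(a,s)$. We claim that

$$\limsup_{t\to\infty}\frac1t\sum_{t_i\le t}D_i\,\phi(A_i,t_i)\le C\varepsilon+C\bar R/w.\tag{13}$$

Up to $o(t)$, the sum equals $\int_0^t\sum_{i\text{ running at }s}\phi(A_i,t_i)\,ds$. Replacing $\phi(A_i,t_i)$ by $\phi(A_i,s)$ changes it by at most

$$C\int_0^t\sum_{i\text{ running at }s}\min\Big(1,\frac{s-t_i}{w}\Big)ds.$$

This integral is the compensator of $\sum\min(1,R_i/w)$, taken over the functions completed by time $t$. Jumps and rates are bounded, so the two differ by $o(t)$ almost surely. The change is thus at most $Ct\bar R/w+o(t)$.

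After the replacement, a node running requirements $a$ and $a'$ contributes

$$\phi(a,s)-\phi(\mathbf 1-a',s)\le C\|\mathbf 1-a-a'\|_1,$$

which is $C$ times its unused capacity. A node running one function has unused capacity at least $1/3$, so it obeys the same bound. This proves (13).

We next construct a $\phi$ for which the left side of (13) is large. Let $\omega(m)=\sqrt{m\ln m}$ for $K=1$, and $\omega(m)=m^{K/(K+1)}$ for $K\ge2$.

**Lemma 7.** *Let $(\mathbf x_i)$ be a Poisson process of intensity $m$ on $[0,1]^{K+1}$, with independent random signs $s_i$. For large $m$ there is a $1$-Lipschitz function $g$, depending on the points and signs and vanishing on the boundary, with $\mathbb E\sum_is_ig(\mathbf x_i)\ge\kappa\,\omega(m)$.*

*Proof.* For $K\ge2$, divide the cube into subcubes of side $1/\lceil m^{1/(K+1)}\rceil$. On a subcube containing exactly one point, let $g$ be the sign of that point times the distance to the boundary of the subcube. Elsewhere let $g=0$. Each of the at least $m$ subcubes contributes at least $\kappa m^{-1/(K+1)}$ in mean.

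For $K=1$ we use the theorem of Ajtai, Komlós and Tusnády [14]: the shortest matching between two independent samples of $q$ uniform points in the unit square has expected total length at least $\kappa\sqrt{q\ln q}$. Condition on having $q$ points. By Kantorovich duality and symmetrization, there is a $1$-Lipschitz $g_0$ with $g_0(0,0)=0$ and $\mathbb E\sum_is_ig_0(\mathbf x_i)\ge\kappa\sqrt{q\ln q}$. Put

$$g_1=g_0-(1-x)g_0(0,y)-xg_0(1,y),\qquad g_2=g_1-(1-y)g_1(x,0)-yg_1(x,1).$$

Then $g_2$ is $C$-Lipschitz and vanishes on the boundary.

Each subtracted term is a fixed weight in $[0,1]$ times a bounded $C$-Lipschitz function $h$ of one coordinate, say $x$. With $v_i$ the weight at point $i$,

$$\sum_is_iv_ih(x_i)=h(0)\sum_is_iv_i+\int_0^1h'(x)\sum_is_iv_i\mathbb 1\{x_i>x\}\,dx.$$

The supremum of the absolute value over such $h$ has mean at most $C\sqrt q$. Take $g=g_2/C$ and average over $q$. $\square$

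Choose a cube $E$, disjoint from $\mathbf 1-E$, on which $f\ge f_0>0$. The points $(A_i,t_i)$ are the union of two independent Poisson processes. The first has intensity $\lambda f_0$ on $(E\cup(\mathbf 1-E))\times\mathbb R_+$. The intensity of the second is symmetric under $a\mapsto\mathbf 1-a$.

Cut time into windows of length $w$. In each window, take the points of the first process. Give sign $+1$ to those over $E$. Give sign $-1$ to the others and reflect them onto $E$. After rescaling, Lemma 7 applies with $m=2\lambda f_0|E|w$.

Let $\phi$ be the resulting $g$ over $E$ in that window. Extend it to $\mathbf 1-E$ by antisymmetry and by zero elsewhere. Since $g$ vanishes on the boundary, $\phi$ meets the conditions of (13).

The durations are independent of $\phi$ and have mean one. The second process contributes zero in mean, and the windows are i.i.d. So the left side of (13) is almost surely at least $\kappa\,\omega(m)/w$. For $\varepsilon\le1/2$ and any fixed large $m$, we obtain

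$$\bar R\ge\kappa\,\omega(m)-C\varepsilon m.$$

Let $\eta>0$ be a small constant. Take $m=(\eta/\varepsilon)^{K+1}$ if $K\ge2$, and $m=\eta^2\varepsilon^{-2}\ln(1/\varepsilon)$ if $K=1$. For small $\varepsilon$, the second term is at most half the first, and the first is at least a constant times $\varphi_K(\varepsilon)$. $\blacksquare$

## VI. Conclusion

We have shown that the worst-case optimal mean response time is of order $\varepsilon^{-1}\ln(1/\varepsilon)$ with one resource and $\varepsilon^{-K}$ with several. A static plan computed from overestimated requirements attains these rates when the amount of overestimation is controlled online.

The results concern long-run averages. We have not optimized the constants or the learning phase, and we report no experiments. The optimal order remains open without preemption, and for requirements that can be arbitrarily small.
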